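\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=false]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\re}{Re}

\title[Two-sided bounds for the spectrum of $\db^*\db$]{Two-sided bounds for the whole spectrum of $\db^*\db$ on bounded pseudoconvex domains}
\author{Claude}
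\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a bounded pseudoconvex domain in $\CC^n$ with a plurisubharmonic weight, and let $T_j$ be multiplication by $z_j$ on its Bergman space. We show that for every $m$, the $m$-th non-zero eigenvalue of $\db^*\db$ on functions equals, up to a factor of $64n$, the reciprocal of the mean of the $m$ largest eigenvalues of $\sum_j [T_j^*,T_j]$. Eigenvalues are understood in the min-max sense. The order $n$ is optimal in both directions. The proof rests on a Riccati inequality for sums of eigenvalues under Gaussian localization, which we obtain from an operator version of partial balayage.
\end{abstract}

\keywords{$\db$-Neumann problem, Hankel operators, Kannan--Lov\'asz--Simonovits problem, localization.}

\maketitle

\section{Introduction}

The Kannan--Lov\'asz--Simonovits (KLS) problem \cite{KLS} asks whether the spectral gap of a log-concave measure on $\RR^n$ can be read off, up to a universal constant, from the variances of linear functions. Klartag \cite{K} proved this with a loss of $\log n$ in the spectral gap. The loss has since been removed; see Bizeul, Klartag and Lehec \cite{BKL}, who build on work of Song and Zhang, and also \cite{BK}. Here we study the corresponding question in complex analysis. There the variances of linear functions form an operator of infinite rank, and it turns out that this operator determines the order of magnitude of \emph{every} eigenvalue.

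Throughout, $\Omega\subseteq\CC^n$ is a bounded pseudoconvex domain, $\vphi\not\equiv-\infty$ is plurisubharmonic in $\Omega$, and $\mu$ is the measure on $\Omega$ with density $e^{-\vphi}$. No regularity of $\partial\Omega$ or of $\vphi$ is assumed. The \emph{Bergman space} $\cB$ is the closed subspace of holomorphic functions in $L^2(\mu)$. We let $\db$ act on functions with its maximal domain. It is closed, and by \cite[Theorem 4.4.5]{Ho2} it is densely defined and $\cB$ is infinite-dimensional. In the usual dictionary between convexity and plurisubharmonicity (see \cite{CK}), the gradient corresponds to $\db$ and the constants correspond to $\cB$. Accordingly we set
$$ \Var_\mu(f)=\inf_{h\in\cB}\int_\Omega|f-h|^2\,d\mu . $$
For $m\geq1$ define
$$ \lambda_m=\inf_{F}\ \sup_{f\in F,\ \|f\|=1}\int_\Omega|\db f|^2\,d\mu , $$
where $|\db f|^2=\sum_j|\partial f/\partial\bar z_j|^2$ and $F$ runs over the $m$-dimensional subspaces of $\cB^\perp$ contained in the domain of $\db$. Thus $\lambda_1\leq\lambda_2\leq\dots$ are the eigenvalues of $L=\db^*\db$ on $\cB^\perp$ below its essential spectrum. If there are finitely many of these, the bottom of the essential spectrum is repeated. The number $1/\lambda_1$ is the best constant in the $L^2(\mu)$-estimate for the $\db$-equation.

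The role of the linear functions is played by the functions $\bar z_jh$ with $h\in\cB$. The \emph{variance operator} of $\mu$ is the positive operator $A$ on $\cB$ defined by
$$ \langle Ah,h\rangle=\sum_{j=1}^n\Var_\mu(\bar z_jh). $$
It corresponds to the trace of the covariance matrix. If $T_j$ is multiplication by $z_j$ on $\cB$, then $A=\sum_j[T_j^*,T_j]$. In particular $A$ is determined by the norms of holomorphic functions alone. Put
\begin{equation}\label{eq_am}
a_m=a_m(\mu)=\sup_{F\subseteq\cB,\ \dim F=m}\ \inf_{h\in F,\ \|h\|=1}\langle Ah,h\rangle,
\qquad \bar a_m=\frac{a_1+\dots+a_m}{m}.
\end{equation}

\begin{theorem}\label{thm_main}
For any bounded pseudoconvex domain in $\CC^n$, any plurisubharmonic weight $\vphi\not\equiv-\infty$ and any $m\geq1$,
\begin{equation}\label{eq_main}
\frac1{40\,n}\ \leq\ \lambda_m\cdot\frac{a_1+\dots+a_m}{m}\ \leq\ 64\,n .
\end{equation}
\end{theorem}

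Both factors have the optimal order in $n$, already for $m=1$ and $\vphi=0$ (Proposition \ref{prop_sharp}). The mean $\bar a_m$ cannot be replaced by $a_m$: in the unit disc with $\vphi=0$ one has $a_m=1/(m(m+1))$, while $\lambda_m/m\to1$.

When $n=1$ and $\vphi=0$, the numbers $4\lambda_m$ are the Dirichlet eigenvalues of $\Omega$. For a smooth planar domain $\Tr A=\mathrm{Area}(\Omega)/\pi$, see Berger and Shaw \cite{BS} and \cite{AFJP}, so Weyl's law says that $\lambda_m\bar a_m\to1$. Theorem \ref{thm_main} is a non-asymptotic form of this relation which holds in all dimensions, uniformly in the domain and the weight. Since $m\bar a_m$ is non-decreasing, it also yields an inequality in which $A$ does not appear:
$$ \lambda_m\leq 2560\,n^2\cdot\frac mk\cdot\lambda_k\qquad\qquad(m\geq k\geq1). $$

Next, let $\Box=\db\db^*+\db^*\db$ be the $\db$-Neumann Laplacian on $(0,1)$-forms. Write $N=\Box^{-1}$, and let $\nu_1\leq\nu_2\leq\dots$ be the min-max values of $\Box$. Let $P$ be the orthogonal projection onto $\cB$, and let $S_p$ be the Schatten class.

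\begin{corollary}\label{cor_neumann}
Let $\Omega\subseteq\CC^n$ be a bounded pseudoconvex domain and let $\vphi=0$. Then for all $m\geq1$,
$$ \frac1{80\,n(n+1)}\leq\nu_m\,\bar a_m\leq64\,n . $$
Consequently:
\begin{enumerate}
\item[(i)] For $0<\gamma<1$, we have $\inf_m\nu_m/m^\gamma>0$ if and only if $\sup_m m^\gamma a_m<\infty$.
\item[(ii)] For $1<p<\infty$, we have $N\in S_p$ if and only if $[P,\bar z_j]\in S_{2p}$ for all $j$.
\item[(iii)] $N$ is compact if and only if $[P,\bar z_j]$ is compact for all $j$.
\end{enumerate}
\end{corollary}

The earlier results known to us on the growth of $\nu_m$ require hypotheses on the boundary. M\'etivier \cite{Me} proved a Weyl law for smooth, strictly pseudoconvex domains. Fu \cite{Fu} showed that for smooth pseudoconvex domains in $\CC^2$, polynomial growth of the counting function is equivalent to finite type. Sarkar \cite{Sa} derives eigenvalue bounds from subelliptic estimates on $\CC$-convex domains. For general domains, even the compactness of $N$ depends on fine features of the boundary, see Christ and Fu \cite{CF}.

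Part (iii) is the limit $m\to\infty$ of the estimate. It concerns a question of D'Angelo, recorded in \cite{CS}, and of Fu and Straube \cite[Remark 2]{FS2}. The equivalence was proved for convex domains in \cite{FS1} and for smooth Hartogs domains in $\CC^2$ in \cite{SZ}. \c{C}elik and \c{S}ahuto\u{g}lu \cite{CS} proved its analogue for forms of higher degree, and left the case of functions open. In the plane, bounds for $a_1$ in terms of torsional rigidity and area appear in \cite{BFL,OR}.

We follow the strategy of Eldan's stochastic localization \cite{El}, in the form used in \cite{LV} and \cite[Section 3]{K}. One multiplies the measure by a Gaussian factor, which creates a spectral gap, and one shows that little variance is lost as long as the covariance stays bounded. In the complex setting the random linear tilts can be dropped, since $e^{2\re\langle z,\theta\rangle}$ is the squared modulus of a holomorphic function without zeros. The localization therefore becomes deterministic; an argument free of stochastic processes was asked for, in the real case, in \cite{K}. What we need is the following control of the covariance process.

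\begin{theorem}\label{thm_riccati}
With $\mu$ as above, let $d\mu_t=e^{-t|z|^2}d\mu$. Then for all $m\geq1$ and $t\geq0$,
$$ \frac1{\bar a_m(\mu_t)}\geq\frac1{\bar a_m(\mu)}-18\,n\,t . $$
\end{theorem}

The point is the time scale. The mean $\bar a_m$ is controlled up to a time of order $1/(n\bar a_m)$, however large the first few eigenvalues are. The derivative of $a_1+\dots+a_m$ contains a quadratic term which could a priori be as large as $a_1^2+\dots+a_m^2$. This term is an operator analogue of $(\Delta\Lambda)^2-\|\nabla^2\Lambda\|_{HS}^2$, where $\Lambda$ is a convex function on $\RR^n$. That expression is a divergence, so its integral is unaffected when $\Lambda$ is modified on a bounded set. Partial balayage \cite{GS} provides a modification with bounded Laplacian, on a set of controlled measure. Section \ref{sec_sweep} carries this out for commuting operators, with rank in place of measure. Theorem \ref{thm_riccati} is proved in Section \ref{sec_flow}, and Theorem \ref{thm_main} in Section \ref{sec_main}.

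The proof of Theorem \ref{thm_main} uses pseudoconvexity through H\"ormander's inequality (\cite{Ho1}, \cite[Chapter VIII, \S6]{De}). It states that if $t_1,\dots,t_n>0$ and $d\sigma=e^{-\sum_jt_j|z_j|^2}d\mu$, then for all $f$ in the domain of $\db$,
\begin{equation}\label{eq_hormander}
\Var_\sigma(f)\leq\sum_{j=1}^n\frac1{t_j}\int_\Omega\Big|\frac{\partial f}{\partial\bar z_j}\Big|^2d\sigma .
\end{equation}

All projections are orthogonal, and $E^\perp=I-E$ for a projection $E$. The operator norm is $\|\cdot\|$, the Hilbert--Schmidt norm is $\|\cdot\|_{HS}$, and $\re B=(B+B^*)/2$. The operator $x\otimes y$ maps $v$ to $\langle v,y\rangle x$. For a bounded operator $B\geq0$ on an infinite-dimensional Hilbert space, $\|B\|_{(m)}$ denotes the sum of its first $m$ min-max values, defined as in \eqref{eq_am}. By Ky Fan's principle,
\begin{equation}\label{eq_kyfan}
\|B\|_{(m)}=\sup\{\Tr\rho B\ ;\ 0\leq\rho\leq I,\ \Tr\rho=m\},
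\end{equation}
and it suffices to let $\rho$ run over projections. Also $\|X^*X\|_{(m)}=\|XX^*\|_{(m)}$.

\section{Sweeping out the large eigenvalues}\label{sec_sweep}

By a \emph{system} we mean commuting bounded normal operators $Z_1,\dots,Z_n$ on a Hilbert space $\cH$, together with a closed, infinite-dimensional subspace $\cB$ that is invariant under each $Z_j$. Our example is multiplication by the coordinates on $L^2(\mu)$, together with the Bergman space. Let $P$ be the projection onto $\cB$ and let $Q=P^\perp$. Set
$$ T_j=Z_j|_{\cB},\qquad H_j=QZ_j^*|_{\cB},\qquad A_{jk}=[T_k^*,T_j],\qquad A=\sum_jA_{jj}. $$
Since $Z_j$ commutes with $Z_k^*$, we have $A_{jk}=H_j^*H_k$. Define $a_m$ and $\bar a_m$ by \eqref{eq_am}. We fix $m$ and assume that $a_m>0$. This holds in our example, where each $H_j$ is injective.

A projection $\Pi$ of rank $m$ in $\cB$ is \emph{leading} if $\Tr\Pi A=m\bar a_m$. By maximality in \eqref{eq_kyfan}, a leading projection commutes with $A$ and
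\begin{equation}\label{eq_leading}
A\Pi\geq a_m\Pi,\qquad A\Pi^\perp\leq a_m\Pi^\perp .
\end{equation}
If $X,Y$ are bounded operators on $\cB$ and $X$ has finite rank, then $\|X^*A_{jk}Y\|_{HS}\leq\|H_jX\|_{HS}\|H_kY\|$ and $\|H_kY\|^2\leq\|Y^*AY\|$. Therefore
\begin{equation}\label{eq_cross}
\sum_{j,k}\|X^*A_{jk}Y\|_{HS}^2=\sum_{j,k}\|Y^*A_{jk}X\|_{HS}^2\leq n\,\|Y^*AY\|\cdot\Tr X^*AX .
\end{equation}
The goal of this section is to estimate the operator
$$ \Gamma=A^2-\sum_{j,k}A_{jk}^*A_{jk}. $$

\begin{proposition}\label{prop_gamma}
If $\Pi$ is a leading projection, then $\Tr\Pi\Gamma\leq8(n+1)\,m\,\bar a_m^2$.
\end{proposition}

The definitions of $A_{jk}$, $A$ and $\Gamma$ make sense for any commuting tuple of bounded operators $T=(T_1,\dots,T_n)$. Objects attached to a second tuple $\tilde T$ will carry a tilde. The next lemma is an elementary relative of the trace invariants of Helton and Howe \cite{HH}.

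\begin{lemma}\label{lem_div}
Let $T$ be a commuting tuple and $R=\sum_jT_j^*T_j$. Then
\begin{equation}\label{eq_div}
\Gamma=\sum_j[T_j^*,AT_j]-\sum_j\big[T_j^*,[R,T_j]\big].
\end{equation}
If $\tilde T$ is a commuting tuple and each $\tilde T_j-T_j$ has finite rank, then
$$ \Tr(\tilde A-A)=0\qquad\text{and}\qquad\Tr(\tilde\Gamma-\Gamma)=0. $$
\end{lemma}

\begin{proof}
We have $[R,T_k]=\sum_j[T_j^*,T_k]T_j$. As the adjoints commute, the Jacobi identity gives $\sum_k[T_k^*,[T_j^*,T_k]]=[T_j^*,A]$. Hence
$$ \sum_k\big[T_k^*,[R,T_k]\big]=\sum_j[T_j^*,A]T_j+\sum_{j,k}A_{jk}^*A_{jk}. $$
On the other hand $\sum_j[T_j^*,AT_j]=\sum_j[T_j^*,A]T_j+A^2$, and \eqref{eq_div} follows. Thus $A$ and $\Gamma$ are sums of commutators $[X,Y]$ of polynomials in $T,T^*$. Finally,
$$ [\tilde X,\tilde Y]-[X,Y]=[\tilde X-X,\tilde Y]+[X,\tilde Y-Y], $$
and a commutator with a finite-rank operator has trace zero.
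\end{proof}

We shall take $\tilde T$ similar to $T$. Fix $\eps>\bar a_m$, and let $\cG$ be the set of operators $G\geq I$ on $\cB$ such that $G-I$ has rank at most $m$. For $G\in\cG$ put $\tilde T_j=G^{1/2}T_jG^{-1/2}$ and
$$ \cF(G)=\sum_j\Tr\big(G^{-1}T_j^*GT_j-T_j^*T_j\big)+\eps\log\det G . $$
The first term is a renormalized Kempf--Ness functional \cite{KN}, and the constraint $G\geq I$ serves as an obstacle.

Leading projections and minimizers of $\cF$ need not exist. Both exist after a standard enlargement of the Hilbert space, which is described in the Appendix.

\begin{lemma}\label{lem_ultra}
Let $\omega$ be a free ultrafilter on $\mathbb N$. Given a system, let $\Pi_1,\Pi_2,\dots$ be projections of rank $m$ in $\cB$ with $\Tr\Pi_iA\to m\bar a_m$. Then there is a system with tuple $T^\omega$, with the same numbers $a_1,a_2,\dots$, and with a leading projection $\Pi$, such that
$$ \Tr\Pi\,p(T^\omega,T^{\omega*})=\lim_{i\to\omega}\Tr\Pi_i\,p(T,T^*) $$
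for every non-commutative polynomial $p$. In the new system, $\cF$ attains its minimum on $\cG$.
\end{lemma}

Suppose that $G\in\cG$, and that $E$ is a projection of finite rank whose range contains that of $G-I$. Then $G^{\pm1/2}E^\perp=E^\perp$, and so
\begin{equation}\label{eq_delta}
D_{jk}:=E^\perp(\tilde A_{jk}-A_{jk})E^\perp
=E^\perp\big(T_k^*(G-I)T_j+T_j(I-G^{-1})T_k^*\big)E^\perp .
\end{equation}
Both $G-I$ and $I-G^{-1}$ are positive, so $D_{jj}\geq0$. By the Cauchy--Schwarz inequality, the trace norm of $D_{jk}$ is at most $(\Tr D_{jj}+\Tr D_{kk})/2$. Write $D=\sum_jD_{jj}$. Using Lemma \ref{lem_div} we obtain
\begin{equation}\label{eq_delta2}
D\geq0,\qquad\Tr D=\Tr EA-\Tr E\tilde A,\qquad\sum_{j,k}\|D_{jk}\|_{S_1}\leq n\Tr D .
\end{equation}

\begin{lemma}[``partial balayage'']\label{lem_balayage}
If $G$ minimizes $\cF$ on $\cG$, then $0\leq\tilde A\leq\eps I$.
\end{lemma}

\begin{proof}
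Let $V$ be self-adjoint of finite rank, and set $G_\delta=G^{1/2}(I+\delta V)G^{1/2}$. By cyclicity of the trace,
\begin{equation}\label{eq_variation}
\frac d{d\delta}\cF(G_\delta)\Big|_{\delta=0}
=\sum_j\Tr V\big(\tilde T_j\tilde T_j^*-\tilde T_j^*\tilde T_j\big)+\eps\Tr V=\Tr V(\eps I-\tilde A).
\end{equation}
Let $E$ be the projection onto the range of $G-I$, and let $r\leq m$ be its rank. If $V=EVE$, then $G_\delta\in\cG$ for small $\delta$ of either sign. Hence $E\tilde AE=\eps E$, and \eqref{eq_delta2} gives
$$ \eps r=\Tr E\tilde A\leq\Tr EA\leq m\bar a_m<\eps m . $$
Thus $r<m$. It follows that $G_\delta\in\cG$ whenever $V=x\otimes x$ and $\delta\geq0$, and then \eqref{eq_variation} shows that $\eps I-\tilde A\geq0$. The compression of this positive operator to the range of $E$ vanishes, so $\tilde AE=\eps E$. Consequently
$\tilde A=\eps E+E^\perp AE^\perp+D\geq0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop_gamma}]
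Fix $\eps>\bar a_m\geq a_m$. By Lemma \ref{lem_ultra} with $\Pi_i=\Pi$, we may assume that $\cF$ has a minimizer $G$. Let $E$ be the projection onto $\Ran(G-I)+\Ran\Pi$. Its rank is at most $2m$. By \eqref{eq_leading}, \eqref{eq_delta2} and $\tilde A\geq0$,
\begin{equation}\label{eq_mass}
\Tr D\leq\Tr EA\leq2m\eps .
\end{equation}
For an operator $B$ write $B'=E^\perp BE^\perp$ and $B''=B-B'=EB+E^\perp BE$. If $\tilde B-B$ has finite rank, then
\begin{equation}\label{eq_split}
\Tr(B^*B-\tilde B^*\tilde B)=\|B''\|_{HS}^2-\|\tilde B''\|_{HS}^2+\Tr\big(B'^*B'-\tilde B'^*\tilde B'\big).
\end{equation}

First apply \eqref{eq_split} to $A$ and $\tilde A$. Since $A''\Pi=A\Pi$, we have $\|A''\|_{HS}\geq\|A\Pi\|_{HS}$. Lemma \ref{lem_balayage} gives $\|\tilde A''\|_{HS}^2\leq4m\eps^2$. The last term in \eqref{eq_split} equals $-\Tr(A'+\tilde A')D$, which is at least $-2\eps\Tr D\geq-4m\eps^2$. Therefore
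\begin{equation}\label{eq_lhs}
\Tr(A^2-\tilde A^2)\geq\|A\Pi\|_{HS}^2-8m\eps^2 .
\end{equation}

Next apply \eqref{eq_split} to $A_{jk}$ and $\tilde A_{jk}$. We have
$$ \|A_{jk}''\|_{HS}^2=\|A_{jk}\Pi\|_{HS}^2+\|EA_{jk}\Pi^\perp\|_{HS}^2+\|E^\perp A_{jk}(E-\Pi)\|_{HS}^2 . $$
By \eqref{eq_leading}, \eqref{eq_cross} and \eqref{eq_mass}, each of the last two terms contributes at most $2nm\eps^2$ when summed over $j,k$. The last term in \eqref{eq_split} now equals
$$ -2\re\Tr(A_{jk}'^*D_{jk})-\|D_{jk}\|_{HS}^2 . $$
Here $\|A'_{jk}\|\leq\|H_jE^\perp\|\,\|H_kE^\perp\|\leq\eps$. By \eqref{eq_delta2} and \eqref{eq_mass}, the sum of these terms over $j,k$ is at most $2\eps n\Tr D\leq4nm\eps^2$. Hence
\begin{equation}\label{eq_rhs}
\sum_{j,k}\Tr\big(A_{jk}^*A_{jk}-\tilde A_{jk}^*\tilde A_{jk}\big)\leq\sum_{j,k}\|A_{jk}\Pi\|_{HS}^2+8nm\eps^2 .
\end{equation}
The left-hand sides of \eqref{eq_lhs} and \eqref{eq_rhs} are equal, by Lemma \ref{lem_div}. Thus
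$$ \Tr\Pi\Gamma=\|A\Pi\|_{HS}^2-\sum_{j,k}\|A_{jk}\Pi\|_{HS}^2\leq8(n+1)m\eps^2 , $$
and we let $\eps$ decrease to $\bar a_m$.
\end{proof}

\section{A Riccati inequality for the covariance process}\label{sec_flow}

Let $d\mu_t=e^{-t|z|^2}d\mu$. Since $\Omega$ is bounded, the spaces $L^2(\mu_t)$ all have the same elements. The inner product of $L^2(\mu_t)$ is represented on $\cB\subseteq L^2(\mu)$ by the positive invertible operator
$$ M_t=Pe^{-t|z|^2}\big|_{\cB}=I-tR+O(t^2). $$
Multiplication by $z_j$ on the Bergman space of $\mu_t$ is therefore unitarily equivalent, via $M_t^{1/2}$, to
$$ M_t^{1/2}T_jM_t^{-1/2}=T_j-\frac t2[R,T_j]+O(t^2). $$
Write $A_t$ for the variance operator of $\mu_t$, transported to $\cB$ in this way. It depends smoothly on $t$ in the operator norm, so $t\mapsto\bar a_m(\mu_t)$ is locally Lipschitz. By \eqref{eq_div} we have $A_t=A+t\dot A+O(t^2)$, where
\begin{equation}\label{eq_adot}
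\dot A=-\re\sum_j\big[T_j^*,[R,T_j]\big]=\Gamma-\re\sum_j[T_j^*,AT_j].
\end{equation}
For a general system we take \eqref{eq_adot} as the definition of $\dot A$.

We shall use the identity
\begin{equation}\label{eq_flux}
\Tr E[X^*,X]=\|E^\perp XE\|_{HS}^2-\|EXE^\perp\|_{HS}^2 ,
\end{equation}
valid for any bounded $X$ and any projection $E$ of finite rank. It holds because the block $EXE$ cancels in $\|XE\|_{HS}^2-\|EX\|_{HS}^2$. For a leading projection $\Pi$, the same cancellation in \eqref{eq_adot} gives
\begin{equation}\label{eq_derivative}
\Tr\Pi\dot A=\Tr\Pi\Gamma+\Phi,\qquad
\Phi=\sum_j\Big(\|A^{1/2}\Pi T_j\Pi^\perp\|_{HS}^2-\|A^{1/2}\Pi^\perp T_j\Pi\|_{HS}^2\Big).
\end{equation}
The quantity $\Phi$ plays the part of the It\^o correction in stochastic localization.

\begin{lemma}\label{lem_ito}
For any system and any leading projection, $-m\bar a_m^2\leq\Phi\leq2nm\bar a_m^2$.
\end{lemma}

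\begin{proof}
By \eqref{eq_leading} and \eqref{eq_flux},
$$ \Phi\geq a_m\sum_j\big(\|\Pi T_j\Pi^\perp\|_{HS}^2-\|\Pi^\perp T_j\Pi\|_{HS}^2\big)=-a_m\Tr\Pi A\geq-m\bar a_m^2 . $$

For the upper bound we pass to $\cB^\perp$. Let $H:\cB\to(\cB^\perp)^n$ be the column operator $Hh=(H_1h,\dots,H_nh)$, so that $H^*H=A$. Let $W_j$ act on $(\cB^\perp)^n$ by applying $QZ_j$ to each component. Since $QZ_jP=0$,
\begin{equation}\label{eq_intertwine}
HT_j=W_jH,\qquad\qquad[W_j,W_j^*]=H_jH_j^*\oplus\dots\oplus H_jH_j^* .
\end{equation}
Put $X=A^{-1/2}\Pi$, where the inverse is taken on the range of $\Pi$. Then $HX$ is a partial isometry, and $E=HXX^*H^*$ is the projection onto the range of $H\Pi$. It satisfies $EH=H\Pi$, and hence $E^\perp H=H\Pi^\perp$. From \eqref{eq_leading} and \eqref{eq_intertwine},
\begin{align*}
\|A^{1/2}\Pi T_j\Pi^\perp\|_{HS}^2&=\|EW_jE^\perp H\Pi^\perp\|_{HS}^2\leq a_m\|EW_jE^\perp\|_{HS}^2,\\
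\|A^{1/2}\Pi^\perp T_j\Pi\|_{HS}^2&=\|E^\perp W_jEH\Pi\|_{HS}^2\geq a_m\|E^\perp W_jE\|_{HS}^2 .
\end{align*}
Subtracting, and using \eqref{eq_flux} and \eqref{eq_intertwine},
$$ \Phi\leq a_m\sum_j\Tr E[W_j,W_j^*]=a_m\sum_{j,k}\|A_{jk}X\|_{HS}^2 . $$
Since $X^*AX=\Pi$, two applications of \eqref{eq_cross} show that
$$ \sum_{j,k}\|\Pi A_{jk}X\|_{HS}^2\leq nm\bar a_m
\qquad\text{and}\qquad\sum_{j,k}\|\Pi^\perp A_{jk}X\|_{HS}^2\leq nma_m . $$
As $a_m\leq\bar a_m$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_riccati}]
Set $\alpha(t)=\bar a_m(\mu_t)$. Choose $t_i\downarrow0$ such that $(\alpha(t_i)-\alpha(0))/t_i$ tends to the upper right derivative $\alpha'_+(0)$. Choose projections $\Pi_i$ of rank $m$ with $\Tr\Pi_iA_{t_i}\geq m\alpha(t_i)-t_i^2$. Then $\Tr\Pi_iA\to m\alpha(0)$. Since $\Tr\Pi_iA\leq m\alpha(0)$,
$$ m\,\frac{\alpha(t_i)-\alpha(0)}{t_i}\leq\Tr\Pi_i\dot A+O(t_i). $$
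By Lemma \ref{lem_ultra}, the limit of the right-hand side along $\omega$ equals $\Tr\Pi\dot A$, for a leading projection $\Pi$ of a system with the same min-max values. Now \eqref{eq_derivative}, Proposition \ref{prop_gamma} and Lemma \ref{lem_ito} yield
$$ \alpha_+'(0)\leq(10n+8)\,\alpha(0)^2\leq18n\,\alpha(0)^2 . $$
The same argument applies with $\mu_t$ in place of $\mu$. Hence the locally Lipschitz function $1/\alpha$ has derivative at least $-18n$ almost everywhere.
\end{proof}

Localizing a single coordinate gives an estimate in the opposite direction.

\begin{proposition}\label{prop_reverse}
Fix $j$ and $m$. Let $B_t$ be the operator $H_j^*H_j$ associated with the measure $e^{-t|z_j|^2}d\mu$, and let $\beta(t)=\|B_t\|_{(m)}/m$. Then
$$ \frac1{\beta(t)}\leq\frac1{\beta(0)}+t\qquad\qquad(t\geq0). $$
\end{proposition}

\begin{proof}
Consider the system formed by $\cB$ and the single operator $Z_j$. Its variance operator is $B_0$, and the computation leading to \eqref{eq_adot} applies to the weight $e^{-t|z_j|^2}$. For a single operator $\Gamma=0$. Choose projections $\Pi_i$ of rank $m$ with $\Tr\Pi_iB_0\to m\beta(0)$. Then
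$$ m\beta(t)\geq\Tr\Pi_iB_0+t\Tr\Pi_i\dot B_0-O(t^2), $$
uniformly in $i$. Take the limit along $\omega$ and use Lemma \ref{lem_ultra}, \eqref{eq_derivative} and the lower bound in Lemma \ref{lem_ito}. This gives $\beta(t)\geq\beta(0)-t\beta(0)^2-O(t^2)$. Again the argument may be started at any time, so $(1/\beta)'\leq1$ almost everywhere.
\end{proof}

\section{Two-sided bounds for the spectrum}\label{sec_main}

Let $d\mu_t=e^{-t|z|^2}d\mu$, and use a subscript $t$ for objects attached to $\mu_t$. Summing over multi-indices, we have
\begin{equation}\label{eq_decomp}
\sum_\gamma\frac{t^{|\gamma|}}{\gamma!}|z^\gamma|^2\,d\mu_t=d\mu .
\end{equation}
This decomposition replaces the martingale property of stochastic localization. Define
$$ V_t(f)=\sum_\gamma\frac{t^{|\gamma|}}{\gamma!}\Var_{\mu_t}(z^\gamma f). $$
Multiplication by $z^\gamma$ commutes with $\db$. Hence \eqref{eq_hormander} and \eqref{eq_decomp} give, for $t>0$,
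\begin{equation}\label{eq_vt}
V_t(f)\leq\frac1t\int_\Omega|\db f|^2\,d\mu .
\end{equation}
The next lemma is a form of the usual conservation of variance (compare \cite[Lemma 3.1]{K}) for orthonormal families.

\begin{lemma}\label{lem_conservation}
If $f_1,\dots,f_m\in\cB^\perp$ are orthonormal in $L^2(\mu)$, then for $t\geq0$,
$$ \frac1m\sum_{i=1}^mV_t(f_i)\geq1-n\int_0^t\bar a_m(\mu_s)\,ds . $$
\end{lemma}

\begin{proof}
Let $g\in L^2(\mu)$. The function $P_tg=M_t^{-1}P(e^{-t|z|^2}g)$ is smooth in $t$. Its derivative is holomorphic, and so it is orthogonal to $Q_tg$ in $L^2(\mu_t)$. Therefore
$$ \frac d{dt}\Var_{\mu_t}(g)=-\sum_j\|z_jQ_tg\|_t^2 . $$
Since $\Var_{\mu_t}(z_jg)=\|Q_tz_jQ_tg\|_t^2$, it follows that
$$ \frac d{dt}\Var_{\mu_t}(g)+\sum_j\Var_{\mu_t}(z_jg)=-\sum_j\|P_tz_jQ_tg\|_t^2=-\sum_j\|H_{j,t}^*g\|_t^2 , $$
where $H_{j,t}$ is viewed as an operator into $L^2(\mu_t)$. As $\Omega$ is bounded, the series defining $V_t$ may be differentiated term by term. We get
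$$ \frac d{dt}\sum_iV_t(f_i)=-\sum_j\Tr\rho_tH_{j,t}H_{j,t}^*,
\qquad\rho_t=\sum_{i,\gamma}\frac{t^{|\gamma|}}{\gamma!}(z^\gamma f_i)\otimes(z^\gamma f_i), $$
with $\rho_t$ acting on $L^2(\mu_t)$. By \eqref{eq_decomp}, $\Tr\rho_t=m$. By Bessel's inequality in $L^2(\mu)$,
$$ \langle\rho_tg,g\rangle_t=\sum_{i,\gamma}\frac{t^{|\gamma|}}{\gamma!}\big|\langle\bar z^\gamma e^{-t|z|^2}g,f_i\rangle_0\big|^2
\leq\sum_\gamma\frac{t^{|\gamma|}}{\gamma!}\big\|\bar z^\gamma e^{-t|z|^2}g\big\|_0^2=\|g\|_t^2 . $$
Thus $0\leq\rho_t\leq I$, and \eqref{eq_kyfan} shows that
$$ \Tr\rho_tH_{j,t}H_{j,t}^*\leq\|H_{j,t}^*H_{j,t}\|_{(m)}\leq m\,\bar a_m(\mu_t). $$
It remains to integrate, noting that $V_0(f_i)=1$.
\end{proof}

To bound $\lambda_m$ from above, we transfer test functions from a localized measure back to $\mu$.

\begin{lemma}\label{lem_transfer}
Fix $j$ and $t>0$, and let $d\sigma=e^{-t|z_j|^2}d\mu$. Then $\lambda_m(\mu)\leq2\big(\lambda_{2m}(\sigma)+t\big)$.
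\end{lemma}

\begin{proof}
For $\ell\geq0$ put $p_\ell=\sqrt{t^\ell/\ell!}\,z_j^\ell$ and $\theta_\ell=\bar p_\ell\,e^{-t|z_j|^2}$. Differentiating the identity $\sum_\ell|p_\ell|^2=e^{t|z_j|^2}$, we find that
\begin{equation}\label{eq_theta}
\sum_\ell|\theta_\ell|^2=e^{-t|z_j|^2},\qquad\sum_\ell\bar\theta_\ell\,\db\theta_\ell=0,\qquad
\sum_\ell|\db\theta_\ell|^2=t\,e^{-t|z_j|^2}.
\end{equation}
Let $\Lambda>\lambda_{2m}(\sigma)$. Choose orthonormal $f_1,\dots,f_{2m}\in L^2(\sigma)$, orthogonal to the holomorphic functions in that space, with $\int|\db f_i|^2d\sigma\leq\Lambda$. Set $g_{i\ell}=\theta_\ell f_i$. For every $g\in L^2(\mu)$,
$$ \langle g,g_{i\ell}\rangle_{L^2(\mu)}=\langle p_\ell g,f_i\rangle_{L^2(\sigma)}. $$
Hence $g_{i\ell}\in\cB^\perp\subseteq L^2(\mu)$. Moreover, by Bessel's inequality, the operator $\rho=\sum_{i,\ell}g_{i\ell}\otimes g_{i\ell}$ on $L^2(\mu)$ satisfies $\rho\leq I$. From \eqref{eq_theta},
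$$ \Tr\rho=2m\qquad\text{and}\qquad\sum_{i,\ell}\int_\Omega|\db g_{i\ell}|^2d\mu\leq2m(\Lambda+t). $$
If $0\leq\lambda<\lambda_m(\mu)$, then the spectral projection $E=1_{[0,\lambda]}(L)$ has rank less than $m$. Consequently
$$ \sum_{i,\ell}\int_\Omega|\db g_{i\ell}|^2d\mu\geq\lambda\,(\Tr\rho-\Tr\rho E)\geq\lambda m . $$
Thus $\lambda\leq2(\Lambda+t)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We begin with the left-hand inequality. Let $t=1/(36n\bar a_m)$. By Theorem \ref{thm_riccati}, $\bar a_m(\mu_s)\leq2\bar a_m$ for $0\leq s\leq t$. Let $f_1,\dots,f_m\in\cB^\perp$ be orthonormal functions in the domain of $\db$. By \eqref{eq_vt} and Lemma \ref{lem_conservation},
$$ \frac1m\sum_{i=1}^m\int_\Omega|\db f_i|^2d\mu\geq t\,(1-2n\bar a_mt)=\frac{17}{648\,n\,\bar a_m}\geq\frac1{40\,n\,\bar a_m}. $$
Hence $\lambda_m\geq1/(40n\bar a_m)$.

For the right-hand inequality, note that $\|\cdot\|_{(m)}$ is subadditive. So there is an index $j$ with $\|H_j^*H_j\|_{(m)}\geq m\bar a_m/n$, and then
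$$ \beta:=\frac{\|H_j^*H_j\|_{(4m)}}{4m}\geq\frac{\bar a_m}{4n}. $$
Set $t=2/\beta$ and $d\sigma=e^{-t|z_j|^2}d\mu$. Let $b_1\geq b_2\geq\dots$ be the min-max values of the operator $B_t$ from Proposition \ref{prop_reverse}. By that proposition, with $4m$ in place of $m$, the mean of $b_1,\dots,b_{4m}$ is at least $\beta/3$. Apply \eqref{eq_hormander} to $f=\bar z_jh$ with $t_j=t$, and let the other parameters tend to zero. This shows that $b_1\leq1/t=\beta/2$. Hence
$$ \frac\beta3\leq\frac{b_1+b_{2m}}2\leq\frac\beta4+\frac{b_{2m}}2,
\qquad\text{so that}\qquad b_{2m}\geq\frac\beta6 . $$
For $h\in\cB$, let $f$ be the component of $\bar z_jh$ orthogonal to the holomorphic functions in $L^2(\sigma)$. Then $\db f=h\,d\bar z_j$ and $\int|f|^2d\sigma=\langle B_th,h\rangle_{L^2(\sigma)}$. Using these functions in the definition of $\lambda_{2m}(\sigma)$, we obtain $\lambda_{2m}(\sigma)\leq1/b_{2m}\leq6/\beta$. By Lemma \ref{lem_transfer},
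$$ \lambda_m\leq2\Big(\frac6\beta+\frac2\beta\Big)=\frac{16}\beta\leq\frac{64\,n}{\bar a_m}. $$
This completes the proof of \eqref{eq_main}.
\end{proof}

When $\vphi=0$, every $(0,1)$-form $u=\sum_ju_jd\bar z_j$ in the domains of both $\db$ and $\db^*$ satisfies the Bochner-type inequality of Morrey, Kohn and H\"ormander,
\begin{equation}\label{eq_bochner}
\sum_j\|\db u_j\|^2\leq\|\db u\|^2+\|\db^*u\|^2 .
\end{equation}
This holds on any bounded pseudoconvex domain \cite[Corollary 2.13]{St}.

\begin{proof}[Proof of Corollary \ref{cor_neumann}]
The operator $L$ is unitarily equivalent to the restriction of $\Box$ to the range of $\db$. Hence $\nu_m\leq\lambda_m\leq64n/\bar a_m$.

For the other direction let $k=\lceil m/(n+1)\rceil$ and $0<\lambda<\lambda_k$. The range $F$ of $1_{[0,\lambda]}(L)$ has dimension at most $k-1$. Suppose that $u$ is in the form domain of $\Box$, and that $u_1,\dots,u_n$ and $\db^*u$ are orthogonal to $F$. These are at most $(n+1)(k-1)<m$ linear conditions. We have
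$$ \sum_j\|Qu_j\|^2\leq\lambda^{-1}\sum_j\|\db u_j\|^2 . $$
Put $g=\sum_jH_jPu_j\in\cB^\perp$, so that $\db g=\sum_jPu_j\,d\bar z_j$. The component of $g$ orthogonal to $F$ has norm at most $\lambda^{-1/2}\|\db g\|$. Therefore
$$ \|\db g\|^2=\langle u,\db g\rangle=\langle\db^*u,g\rangle\leq\lambda^{-1/2}\|\db^*u\|\,\|\db g\| , $$
that is, $\sum_j\|Pu_j\|^2\leq\lambda^{-1}\|\db^*u\|^2$. Together with \eqref{eq_bochner} this gives $\|u\|^2\leq2\lambda^{-1}(\|\db u\|^2+\|\db^*u\|^2)$. Hence $\nu_m\geq\lambda_k/2\geq1/(80n\bar a_k)$. Finally $\bar a_k\leq(m/k)\bar a_m\leq(n+1)\bar a_m$.

For the three consequences, note that $[P,\bar z_j]=-H_jP$ and $A=\sum_jH_j^*H_j$. It remains to compare $a_m$ with its Ces\`aro means $\bar a_m\geq a_m$. Such means preserve the bound $O(m^{-\gamma})$ for $\gamma<1$, membership in $\ell^p$ for $p>1$ (Hardy's inequality), and convergence to zero.
\end{proof}

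\section{Remarks}

For a log-concave measure, the product of the spectral gap and the trace of the covariance is bounded below by a universal constant \cite{KLS}. One might therefore expect the factor $n$ on the left of \eqref{eq_main} to be removable. It is not, because a complex curve can have tangent directions that are equidistributed at a small scale.

\begin{proposition}\label{prop_sharp}
Let $n\geq2$ and $\vphi=0$. The unit polydisc satisfies $\lambda_1a_1\geq n/2$. For any $\delta>0$ there is a bounded pseudoconvex domain in $\CC^n$ with $\lambda_1a_1\leq(1+\delta)/n$.
\end{proposition}

\begin{proof}
On the polydisc, the function $h=1$ shows that $a_1\geq n/2$. The Bergman projection is the product of the $n$ commuting one-variable projections $P_j$, so $Q\leq\sum_jP_j^\perp$. Thus $\lambda_1$ is at least its value for the unit disc. That value is a quarter of the first Dirichlet eigenvalue, and it exceeds $1$.

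For the second example, take a compact Riemann surface of genus $n$. Choose a basis of its holomorphic one-forms that is orthonormal for the norm $\|\eta\|^2=\frac i2\int\eta\wedge\bar\eta$. The Abel--Jacobi map embeds the surface in a torus $\CC^n/\Lambda$. Let $X\subseteq\CC^n$ be its preimage, a connected smooth periodic curve, with the induced metric. Tile $X$ by the translates of a fundamental polygon. Each tile has area $n$, and $dz_1,\dots,dz_n$ are orthonormal on it. Given $\psi\in C_c^\infty(X,\CC^n)$, split it on each tile into its mean and a remainder, and apply the Poincar\'e inequality of the tile to the remainder. This gives
$$ \Big\|\sum_j\psi_j\,dz_j\Big\|\leq\frac1{\sqrt n}\|\psi\|+C_X\|\nabla\psi\| , $$
with $C_X$ depending only on $X$. Note also that $\|\nabla\psi\|=2\|\partial\psi\|$.

Let $Y\Subset X$ be a smoothly bounded domain with first Dirichlet eigenvalue $4\lambda$. Since $X$ has polynomial volume growth, we may take $\lambda$ as small as we like. Consider the system given by multiplication by the coordinates on the square-integrable $(1,0)$-forms on $Y$, and the subspace of holomorphic forms. Let $H_Y$ be its column operator, as in the proof of Lemma \ref{lem_ito}. The orthogonal complement of the holomorphic forms is the closure of $\partial C_c^\infty(Y)$, and
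$$ H_Y^*(\partial\psi_1,\dots,\partial\psi_n)=P\sum_jz_j\,\partial\psi_j=-P\sum_j\psi_j\,dz_j . $$
It follows that $\|H_Y\|\leq(n\lambda)^{-1/2}+2C_X$.

We now thicken $Y$. On an open Riemann surface, holomorphic vector bundles are trivial and their exact sequences split (see \cite[Chapter 3]{Fo}). So there are holomorphic maps $v_1,\dots,v_{n-1}:X\to\CC^n$ that span a complement to the tangent line at each point. Let $U_r\subseteq\CC^{n-1}$ be the polydisc of radius $r$. For small $r$, the map $\Psi(x,y)=x+\sum_ky_kv_k(x)$ is a biholomorphism from $Y\times U_r$ onto a bounded domain $\Omega_r$. This domain is Stein, hence pseudoconvex.

The map $f\mapsto\Psi^*(f\,dz_1\wedge\dots\wedge dz_n)$ identifies $L^2(\Omega_r)$ unitarily with $L^2_{1,0}(Y)\otimes L^2(U_r)$. It carries the Bergman projection to the tensor product of the two Bergman projections, and it carries $z_j$ to $x_j+O(r)$. Hence
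\begin{equation}\label{eq_tube}
\limsup_{r\to0}\sqrt{a_1(\Omega_r)}\leq\|H_Y\|\leq(n\lambda)^{-1/2}+2C_X .
\end{equation}
At $y=0$ we have $\Psi^*(dz_1\wedge\dots\wedge dz_n)=\eta\wedge dy_1\wedge\dots\wedge dy_{n-1}$, where $\eta$ is a holomorphic one-form on $X$ without zeros. Let $\phi$ be the first Dirichlet eigenfunction of $Y$, with $\|\phi\|=1$, and write $\partial\phi=g\eta$. Extend $g$ to a smooth function on $\CC^n$ whose derivatives normal to $X$ vanish along $\overline Y$. The form $\partial\phi$ is orthogonal to the holomorphic forms. So as $r\to0$,
$$ \frac{\Var_{\Omega_r}(g)}{\mathrm{Vol}(U_r)}\longrightarrow\|\partial\phi\|^2=\lambda,
\qquad\frac1{\mathrm{Vol}(U_r)}\int_{\Omega_r}|\db g|^2\longrightarrow\Big\|\frac{\Delta\phi}4\Big\|^2=\lambda^2 . $$
Thus $\limsup_{r\to0}\lambda_1(\Omega_r)\leq\lambda$. With \eqref{eq_tube} we obtain
$$ \limsup_{r\to0}\lambda_1(\Omega_r)\,a_1(\Omega_r)\leq\big(n^{-1/2}+2C_X\sqrt\lambda\big)^2 , $$
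and it remains to choose $\lambda$ small.
\end{proof}

In \cite[Section 2]{K}, a function is said to have a preferred direction if a fixed proportion of its gradient is a constant vector, and it is observed that this property of the first eigenfunction implies the KLS bound. In the complex setting the corresponding property always holds, with a proportion depending only on $n$. The proof combines the Bochner argument of \cite[Proposition 2.3]{K} with the test functions of Payne, P\'olya and Weinberger \cite{PPW}.

\begin{proposition}
Let $\vphi=0$, and suppose that $f\in\cB^\perp$ is an eigenfunction of $L$ with eigenvalue $\lambda_1$. Write $f_j=\partial f/\partial\bar z_j$. Then
$$ \sum_j\|Pf_j\|^2\geq\frac1{n+2}\sum_j\|f_j\|^2 . $$
\end{proposition}

\begin{proof}
Normalize $\|f\|=1$, write $\lambda=\lambda_1$, and define $y$ by $\sum_j\|Pf_j\|^2=\lambda y$. The Hermitian form $q(g,g')=\langle\db g,\db g'\rangle-\lambda\langle Qg,Qg'\rangle$ is non-negative on the domain of $\db$. By \eqref{eq_bochner} with $u=\db f$, each $f_j$ lies in this domain and
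$$ \sum_jq(f_j,f_j)\leq\lambda^2-\lambda^2(1-y)=\lambda^2y . $$
Testing the eigenvalue equation against $\bar z_jg$ gives
$$ \langle\db(z_jf),\db g\rangle=\lambda\langle z_jf,g\rangle-\langle f_j,g\rangle . $$
Taking $g$ holomorphic we see that $Pf_j=\lambda P(z_jf)$, and hence $q(z_jf,g)=-\langle Qf_j,g\rangle$ for all $g$. In particular $\sum_jq(z_jf,f_j)=-\lambda(1-y)$. Since $P(\bar z_jf)=0$, we also get
$$ q(z_jf,z_jf)=\frac{\|Pf_j\|^2}\lambda-\langle f_j,z_jf\rangle,\qquad
q(\bar z_jf,\bar z_jf)=1+\langle f_j,z_jf\rangle . $$
The second quantity is non-negative, so $\sum_jq(z_jf,z_jf)\leq n+y$. The Cauchy--Schwarz inequality for $q$ now gives $(1-y)^2\leq(n+y)y$, that is, $y\geq1/(n+2)$.
\end{proof}

\section{Appendix}

The ultrapower $\cH^\omega$ of a Hilbert space $\cH$ consists of the bounded sequences in $\cH$, with the inner product $\lim_{i\to\omega}\langle x_i,y_i\rangle$, modulo null vectors. A bounded sequence of operators $(B_i)$ induces an operator on $\cH^\omega$, and this correspondence is a unital $*$-homomorphism. If each $B_i$ has rank at most $r$, then we may write $B_i=\sum_{\ell\leq r}x_{i\ell}\otimes y_{i\ell}$ with uniformly bounded vectors. Hence the induced operator has rank at most $r$, and its trace is $\lim_{i\to\omega}\Tr B_i$.

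\begin{proof}[Proof of Lemma \ref{lem_ultra}]
The constant sequences $Z_j$ and $P$ induce a system on $\cH^\omega$, with invariant subspace $\cB^\omega$. By the Gram--Schmidt process, the projections of rank $k$ in $\cB^\omega$ are exactly the operators induced by sequences of projections of rank $k$ in $\cB$. By \eqref{eq_kyfan}, the sums $a_1+\dots+a_k$ are therefore the same in both systems. The projection $\Pi$ induced by $(\Pi_i)$ satisfies the stated trace identity, and in particular it is leading.

We turn to $\cF$. Let $G\in\cG$ in the original system, and let $E$ be the projection onto the range of $G-I$. The operator $\tilde T_j^*\tilde T_j$ is the conjugate of $G^{-1}T_j^*GT_j$ by $G^{1/2}$, so the two differ by a commutator with the finite-rank operator $G^{1/2}-I$. Also $E^\perp\tilde T_jE^\perp=E^\perp T_jE^\perp$. The block decomposition \eqref{eq_split} thus gives
$$ \Tr\big(G^{-1}T_j^*GT_j-T_j^*T_j\big)=\Tr\big(\tilde T_j^*\tilde T_j-T_j^*T_j\big)\geq-2m\|T_j\|^2 . $$
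Consequently $\cF(G)\geq\eps\log\|G\|-2m\sum_j\|T_j\|^2$. So the infimum of $\cF$ is finite, and any minimizing sequence is bounded.

A bounded sequence $(G_i)$ in $\cG$ induces an admissible operator $G$ on $\cB^\omega$. We have $\cF(G)=\lim_{i\to\omega}\cF(G_i)$, because the operators $G_i^{-1}T_j^*G_iT_j-T_j^*T_j$ and $\log G_i$ have bounded norms and ranks. Conversely, every admissible operator on $\cB^\omega$ has the form $I+\sum_{\ell\leq m}x_\ell\otimes x_\ell$, and so it is induced by such a sequence. Hence a minimizing sequence in the original system induces a minimizer in the new one.
\end{proof}

\end{document}
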